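\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cplxP}{\mathsf{P}}
\newcommand{\cplxNP}{\mathsf{NP}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Maximizing Shareable Costs\\ against Coalitions of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zou, Lin, Uetz and Walter asked how much can be charged to the $n$ agents of a cost sharing game if every coalition except the grand coalition may deviate. For minimum cost spanning tree (MST) games with non-negative cost shares they gave a 2-approximation. We ask what remains of this guarantee if only coalitions of at most $k$ agents may deviate. Our main result is a $(7+\varepsilon)$-approximation algorithm for MST games with non-negative cost shares. It works for every $k$, keeps the size bound exactly, and does not need the triangle inequality.

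We also show where such a guarantee ends. Let $n^{\delta}\le k\le n-n^{\delta}$ for some fixed $\delta>0$, and assume $\cplxP\neq\cplxNP$. Then the problem has no polynomial-time approximation scheme, and if negative cost shares are allowed, it cannot be approximated within any factor. Nor is any factor achievable if a partition matroid replaces the size bound. Finally, submodular games, which are tractable for $k=n-1$, admit no factor better than $\sqrt n/\lceil\log_2 n\rceil$ for $k=\sqrt n$ with polynomially many deterministic value queries.
\end{abstract}

\section{Introduction}

How much can a provider charge a group of agents who can organize an outside option only in small numbers? In a cooperative cost game, a coalition accepts its cost shares if they add up to no more than the cost of serving itself. Zou, Lin, Uetz and Walter~\cite{Zou} maximize the sum of the cost shares when this condition is waived for the grand coalition. They justify the waiver by physical or legal obstacles to its formation. An obstacle of this kind, such as a cap on the membership of a cooperative, will rarely begin at exactly $n$ agents. We therefore let it begin at an arbitrary size, and ask whether the maximal shareable costs can still be approximated.

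For minimum cost spanning tree (MST) games and non-negative cost shares, a 2-approximation is given in~\cite{Zou}. It raises the share of a single agent in a core allocation, and its analysis depends on coalitions of size $n-1$ being able to deviate. For a general size bound $k$ we are not aware of any constant guarantee. One difficulty is that the optimum can drop from a positive value to zero when $k$ grows by one. Hence the size bound cannot be relaxed, as is customary in network design with two criteria.

Our contributions are the following. For MST games with non-negative cost shares we give a $(7+\varepsilon)$-approximation algorithm, where $k$ is part of the input (Theorem~\ref{thm:main}). Its main component finds a rooted tree with at most $k$ edges whose vertices pay for its edges, whenever some such tree pays for itself a little more than seven times. We complement this by lower bounds for $n^\delta\le k\le n-n^\delta$, assuming $\cplxP\ne\cplxNP$. In that range a constant factor is the best one can hope for (Theorem~\ref{thm:apx}). With subsidies, that is, negative cost shares, no factor at all can be achieved (Theorem~\ref{thm:subsidy}). This contrasts with exact optimization, where subsidies can be eliminated by a simple reduction~\cite[Theorem~6]{Zou}. Two short arguments show that our guarantee extends neither to submodular games given by a value oracle nor to partition matroids of coalitions.

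Section~\ref{sec:def} defines the problems, and Section~\ref{sec:related} discusses earlier work and the origin of our tools. Section~\ref{sec:general} treats submodular games. Section~\ref{sec:mst} contains the hardness results and the algorithm for MST games. Section~\ref{sec:concl} lists some remaining questions.

\section{The Almost Core for Coalitions of Bounded Size}
\label{sec:def}

A cost game $(N,c)$ consists of agents $N=\{1,\dots,n\}$ and a function $c:2^N\to\R_{\ge0}$ with $c(\emptyset)=0$. For $x\in\R^N$ and $S\subseteq N$ let $x(S)\coloneqq\sum_{i\in S}x_i$. Given an integer $1\le k\le n$, define
\[
  AC^{k}_{(N,c)}\coloneqq\{x\in\R^N: x(S)\le c(S)\ \ \forall S\subseteq N\text{ with }|S|\le k\}\,.
\]
For $k=n-1$ this is the \emph{almost core} of~\cite{Zou}. We study the problem \emph{with subsidies},
\begin{equation}\label{eq:free}
  \max\{x(N): x\in AC^{k}_{(N,c)}\}\,,
\end{equation}
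and the problem \emph{without subsidies},
\begin{equation}\label{eq:nonneg}
  \max\{x(N): x\in AC^{k}_{(N,c)},\ x\ge0\}\,.
\end{equation}
Both optima are finite and non-negative. A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns a feasible allocation whose value is at least $1/\rho$ times the optimum. In particular, the stability constraints have to hold exactly.

By linear programming duality, the optimum of~\eqref{eq:free} equals the least cost of a fractional partition of $N$ into small coalitions,
\begin{equation}\label{eq:dual}
  \min\Big\{\sum_{|S|\le k}\lambda_S\,c(S):\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S=1\ \ \forall i\in N\Big\}\,.
\end{equation}
The dual of~\eqref{eq:nonneg} asks for a fractional cover instead.

\section{Related Stability Concepts and Tree Problems}
\label{sec:related}

The closest work is~\cite{Zou}. For $k=n-1$, it shows that~\eqref{eq:free} is solvable in polynomial time for submodular games. It also derives $\cplxNP$-hardness of both problems for MST games from a result of Faigle, Kern and Paulusma~\cite{FKP}, and gives the 2-approximation for~\eqref{eq:nonneg}. Its concluding section suggests taking the deviating coalitions from a downward-closed set system, and observes that the almost core corresponds to the uniform matroid of rank $n-1$. We treat all uniform matroids. For rank $n-1$ itself, the factor $2$ is of course better than ours.

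Restricted cooperation is often modelled by an interaction graph, following Myerson~\cite{Myerson}. See~\cite{BLV,CGM} for bounds and complexity results in that model. Maximizing stable cost shares in games with an empty core is studied in~\cite{Bachrach,CL}, and for set covering games in~\cite{BETV}. For MST games, a core allocation is easy to find~\cite{Bird,GH}. Testing core membership is co$\cplxNP$-complete~\cite{FKFH}, and its parameterized complexity is investigated in~\cite{DKK}.

For MST games, \eqref{eq:dual} is the set partitioning relaxation of the capacitated minimum spanning tree problem. For metric weights, constant guarantees for that problem are classical~\cite{AG}. They rely on shortcutting past other agents. With general weights this is impossible, and every agent on a connecting path counts towards the size of the coalition.

Separation for~\eqref{eq:nonneg} asks for a rooted tree with large prize, small weight and few edges. Quota, budget and orienteering problems~\cite{JMP,Blum} trade prize against one measure on the edges. Combining two measures into a weighted sum, as in~\cite{Marathe}, in general violates the bound on each. Our algorithm also uses a weighted sum, and it is assembled from known tools. These are the moat growing of Goemans and Williamson~\cite{GW} in its unrooted form~\cite{JMP,BHM}, the comparison of such trees with paths by Chaudhuri et al.~\cite{CGRT}, the trimming of trees of good density (see, e.g.,~\cite{MR}), and restricted shortest paths~\cite{Hassin}. Guessing a farthest vertex of the optimal solution is an idea from orienteering~\cite{Blum}. What we add is a notion of ``farthest'' that also fixes the exchange rate between weight and size, and a way of chaining clusters that keeps the size bound exactly.

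\section{Computational Complexity for Submodular Games}
\label{sec:general}

For $k=n-1$, submodular games are easier than MST games. The next observation, together with Theorem~\ref{thm:main}, shows that this order is reversed for general $k$. Its proof is the hidden-set argument of~\cite{GHIM,SF}.

\begin{proposition}\label{prop:submodular}
  Let $n=k^2$. For large $n$, no deterministic algorithm with polynomially many value queries to $c$ approximates~\eqref{eq:free} or~\eqref{eq:nonneg} within a factor smaller than $\sqrt n/\lceil\log_2n\rceil$, even if $c$ is a matroid rank function.
\end{proposition}

\begin{proof}
  Let $t\coloneqq\lceil\log_2n\rceil$, and partition $N$ uniformly at random into sets $N_1,\dots,N_k$ of size $k$. Consider the rank functions
  \[
    c_0(S)\coloneqq\min\{k,|S|\},\qquad c_1(S)\coloneqq\min\Big\{k,\ \sum_{j=1}^k\min\{t,|S\cap N_j|\}\Big\}\,.
  \]
  The optimum is $n$ for $c_0$ and at most $kt$ for $c_1$. Given $S$, fix a subset $S'\subseteq S$ of size $c_0(S)$. If $c_1(S)\ne c_0(S)$, then some $N_j$ contains $t$ agents of $S'$. This has probability at most $k\binom kt k^{-t}\le k/t!=n^{-\omega(1)}$. Hence, for some partition, $c_1$ agrees with $c_0$ on all queries that the algorithm makes on input $c_0$. Its output for $c_0$ must then be feasible for $c_1$, and so has value at most $kt$.
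\end{proof}

\section{Minimum Cost Spanning Tree Games with Bounded Coalitions}
\label{sec:mst}

\subsection{Preliminaries}

Let $G=(N\cup\{0\},E)$ be a complete graph with non-negative integer edge weights $w$, where $0$ is the supplier. In the MST game, $c(S)$ is the least weight of a spanning tree of $G[S\cup\{0\}]$. For a subgraph $T$ we write $|T|$ for its number of edges and $w(T)$ for its weight. A \emph{$k$-tree} is a tree that contains $0$ and has at most $k$ edges. Thus $x\in AC^k_{(N,c)}$ if and only if the agents of every $k$-tree $T$ pay at most $w(T)$ in total.

To see how sensitive the problem is to $k$, give weight $0$ to the edges of the path $0,1,\dots,k+1$ and weight $1$ to all other edges on these vertices. With size bound $k$, agent $k+1$ can be charged $1$ while all others pay $0$. With size bound $k+1$ the optimum is $0$.

\subsection{Hardness of Approximation}

Call a size bound $k=k(n)$ \emph{intermediate} if it is computable in polynomial time and, for some $\delta>0$, satisfies $n^\delta\le k(n)\le n-n^\delta$ for all large $n$. Examples are $\lfloor\sqrt n\rfloor$ and $\lfloor0.99n\rfloor$. Given a number $\sigma$, we can then choose $n$ polynomial in $\sigma$ such that $k\ge\sigma$ and $n-k\ge\sigma$.

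\begin{theorem}\label{thm:subsidy}
  For every intermediate size bound, it is $\cplxNP$-hard to decide whether the optimum of~\eqref{eq:free} is zero, even for MST games with weights in $\{0,1\}$. Hence~\eqref{eq:free} cannot be approximated within any factor, unless $\cplxP=\cplxNP$.
\end{theorem}

\begin{proof}
  Take a CNF formula with variables $\xi_1,\dots,\xi_q$, and add the clauses $\xi_i\vee\neg\xi_i$. We describe the graph $H$ of edges of weight $0$. All other edges have weight $1$.

  There are agents $a_0,\dots,a_q$ and $b$, one agent per literal, and one per clause. The supplier is adjacent to $a_0$ and $b$. Both literals of $\xi_i$ are adjacent to $a_{i-1}$ and $a_i$. Join $b$ to every literal, and every clause to each of its literals, by a \emph{long path} with $2q+1$ new inner agents. Let $\sigma$ be the number of agents so far, and choose $n$ with $k\ge\sigma$ and $n-k\ge\sigma$. Attach $k-(2q+1)$ leaves to $a_q$. Finally, attach leaves to $0$ until there are $n$ agents.

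  Call a coalition \emph{free} if it has at most $k$ agents, is connected in $H-0$, and contains a neighbor of $0$ in $H$. Every coalition of cost $0$ and size at most $k$ splits into free coalitions. So by~\eqref{eq:dual}, the optimum is zero if and only if there is a fractional partition of $N$ into free coalitions.

  Suppose that there is a satisfying assignment. Then $a_0,\dots,a_q$, the false literals and the leaves at $a_q$ form a free coalition of size $k$. A second one, of size at most $\sigma\le k$, consists of $b$, the true literals, the clauses and the inner agents of all long paths. The leaves at $0$ are free singletons. Together these partition $N$.

  Conversely, take a fractional partition into free coalitions, and consider only coalitions of positive weight. A free coalition that contains a leaf at $a_q$ contains $a_q$. Since all agents are covered with weight exactly $1$, every coalition containing $a_q$ contains all these leaves. It has at most $2q+1$ further agents, so it cannot traverse a long path. Hence its further agents are exactly $a_0,\dots,a_q$ and one literal of each variable.

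  These coalitions use up $a_0$ and contain no clause. Of the total weight $2$ available on the two literals of a variable, they use exactly $1$. Every other coalition that contains a literal or a clause must therefore contain $b$. The coalitions containing $b$ have total weight $1$, so each of them contains all clauses. By connectivity, each contains a literal of every clause, and in particular a literal of every variable. Only weight $1$ is left per variable, so each contains exactly one literal of every variable. This is a satisfying assignment.
\end{proof}

Without subsidies, the optimum is zero if and only if every agent is reached from $0$ by a path of weight $0$ with at most $k$ edges. This is easy to test. Still, there is no approximation scheme. The proof builds on the usual reduction from vertex cover to Steiner tree~\cite{BP}.

\begin{theorem}\label{thm:apx}
  There is a constant $\varepsilon_0>0$ such that, for every intermediate size bound, problem~\eqref{eq:nonneg} for MST games has no $(1+\varepsilon_0)$-approximation algorithm, unless $\cplxP=\cplxNP$.
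\end{theorem}

\begin{proof}
  Take a cubic graph with $q$ vertices, $m$ edges and vertex cover number $\tau$, so $m/3\le\tau\le m$. It is $\cplxNP$-hard to approximate $\tau$ within some constant larger than $1$~\cite{CC}. Let $h\coloneqq1+q+m$, and choose $n$ with $k\ge qh$ and $n-k\ge qh$.

  Start with a path of weight $0$ and $k-h$ edges from $0$ to an agent $a$, called the \emph{stem}. Join $a$ to an agent $b$ by an edge of weight $m$. Introduce one agent for each vertex and each edge of the cubic graph. Join $b$ to the vertex agents, and each edge agent to its two end vertices, by edges of weight $1$. Moreover, join $a$ to each vertex agent by a \emph{private path} of weight $0$ with $h$ edges. Attach further agents to $0$ at weight $0$ until there are $n$ agents. All remaining edges have weight $3m$. We claim that the optimum is $2m+\tau$.

  Every agent other than $b$ and the edge agents lies in a $k$-tree of weight $0$, and so pays nothing. The stem, $b$, a minimum vertex cover and the edge agents are spanned by a $k$-tree of weight $2m+\tau$. This proves the upper bound.

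  For the lower bound, charge $2+\tau/m$ to each edge agent and $0$ to all others. Let $T$ be a $k$-tree with $i$ vertex agents and $j\ge1$ edge agents. We may assume that $T$ has no edge of weight $3m\ge2m+\tau$. Then $T$ contains the stem. It contains no complete private path, since this would leave no room for an edge agent. So all its vertex and edge agents are connected through $b$, and $w(T)=m+i+j$. Its vertex agents cover its edge agents, whence $\tau\le i+m-j$. Therefore $w(T)\ge2j+\tau\ge j(2+\tau/m)$, as required.

  Since $2m+\tau\le7\tau$, a $(1+\varepsilon_0)$-approximation determines $\tau$ within a factor $1+7\varepsilon_0$.
\end{proof}

Next, we note that uniform matroids cannot be replaced by arbitrary matroids. The reason is the hardness of finding paths that avoid forbidden pairs~\cite{GMO}.

\begin{proposition}\label{prop:partition}
  Suppose that $N$ is partitioned into classes, and that a coalition may deviate if and only if it has at most one agent from each class. Then it is $\cplxNP$-hard to decide whether the maximal shareable costs of an MST game are zero, even without subsidies.
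\end{proposition}

\begin{proof}
  Take a CNF formula in which every literal occurs. Connect $0$ to an agent $t$ by a series of gadgets. The gadget of a variable consists of two parallel paths, one per literal, with one inner agent for each occurrence of that literal. The gadget of a clause consists of parallel paths with one inner agent each, one for each literal in the clause. The two agents of the same occurrence form a class, and all other classes are singletons so far. A $0$--$t$ path that meets each class at most once exists if and only if the formula is satisfiable: it passes the false literals in the variable gadgets and true ones in the clause gadgets.

  For every agent $u\ne t$, add an agent $u'$ adjacent to $0$ and $u$, and put $u'$ into the class of $t$. The edges described have weight $0$, and all others have weight $1$. The coalitions $\{u,u'\}$ force all shares except $x_t$ to be zero. A deviating coalition containing $t$ contains no agent $u'$. Hence $x_t=0$ is forced if the formula is satisfiable, and $x_t=1$ is feasible otherwise.
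\end{proof}

\subsection{\texorpdfstring{$(7+\varepsilon)$}{(7+epsilon)}-Approximation Algorithm}

We solve~\eqref{eq:nonneg} by approximate separation. Let $\pi\ge0$ be rational prizes on the agents, and let $\pi_0\coloneqq0$. For a subgraph $T$, let $\pi(T)$ be the total prize of its vertices, and call
\[
  \nu(T)\coloneqq\pi(T)-w(T)
\]
its \emph{gain}. A $k$-tree $T$ is \emph{paying} if $\nu(T)\ge0$ and $\pi(T)>0$. Fix a rational $\eta\in(0,1]$ and let $\alpha\coloneqq4+3(1+\eta)^2$. Our aim is to find a paying $k$-tree whenever some $k$-tree $T^\star$ has $\pi(T^\star)>\alpha\,w(T^\star)$.

Given a budget $\gamma>0$, define the \emph{rate} of a vertex $z$ as
\begin{equation}\label{eq:rate}
  r(z)\coloneqq\min\Big\{\frac{4\,w(P)}{k+1-|P|}:\ P\text{ is a $0$--$z$ path},\ |P|\le k,\ w(P)\le\gamma\Big\}\,,
\end{equation}
with $r(z)=\infty$ if there is no such path. Note that $r(0)=0$. The rate compares the cost of reaching $z$ with the room that is left in the coalition. All rates can be computed with the Bellman--Ford algorithm, which finds a cheapest path with at most $h$ edges for each $h\le k$.

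For an agent $v$ with $0<r(v)<\infty$, let
\begin{equation}\label{eq:setup}
  \mu\coloneqq r(v),\qquad U\coloneqq\{z:r(z)\le\mu\},\qquad \ell(e)\coloneqq4\,w(e)+\mu\quad(e\in E)\,.
\end{equation}
We call $\ell$ the \emph{length}. Two properties follow directly from~\eqref{eq:rate}. First, $v$ is far from the supplier:
\begin{equation}\label{eq:far}
  \ell(P)\ge\mu k\quad\text{for every $0$--$v$ path $P$ with }w(P)\le\gamma\,.
\end{equation}
(For $|P|>k$ this is trivial.) Second, every $z\in U$ is reached by a $0$--$z$ path $P_z$ in $G$ with
\begin{equation}\label{eq:near}
  |P_z|\le k,\qquad w(P_z)\le\gamma,\qquad w(P_z)\le\tfrac\mu4\,(k+1-|P_z|)\,.
\end{equation}

The algorithm uses three subroutines. The first is moat growing~\cite{GW,JMP,CGRT}. We include the proof because we need the terms for the two end vertices in~(c).

\begin{lemma}\label{lem:moats}
  One can compute in polynomial time a partition of $U$ into \emph{clusters}, and numbers $y_S\ge0$ for a laminar family $\mathcal L$ of subsets of clusters, with the following properties. Here $y(z)\coloneqq\sum_{S\ni z}y_S$, and $p(e)$ is the sum of $y_S$ over all $S$ that contain exactly one end of $e$.
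  \begin{itemize}
    \item[(a)] $p(e)\le\ell(e)$ for every edge $e$ of $G[U]$.
    \item[(b)] $\pi(X)\le\sum_{S:\,S\cap X\ne\emptyset}y_S$ for every $X\subseteq U$.
    \item[(c)] For vertices $s,t$ of the same cluster, possibly equal, one can compute in polynomial time a tree $Z=Z(s,t)$ inside that cluster which contains $s$ and $t$ and satisfies
    \[
      \ell(Z)\le2\pi(Z)-y(s)-y(t)\,.
    \]
  \end{itemize}
\end{lemma}

\begin{proof}
  Start with $y=0$ and the empty forest $F$ on $U$. A component $K$ of $F$ is \emph{active} if $\sum_{S\subseteq K}y_S<\pi(K)$. Raise $y_K$ at unit speed for all active components $K$. Whenever an edge $e$ between two components has $p(e)=\ell(e)$, add it to $F$, one edge at a time. Stop when no component is active. There are $O(n)$ events, and computing the next event requires no division except by $2$, so this takes polynomial time.

  Let $\mathcal L$ consist of all sets that have been components, and let the clusters be the final components. Then (a) holds, with equality on $F$. Every $K\in\mathcal L$ satisfies $\sum_{S\subseteq K}y_S\le\pi(K)$. Call $K$ \emph{dead} if equality holds. Every component that is inactive at some time is dead, and so is every cluster. In particular, $\sum_Sy_S=\pi(U)$.

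  For (b), consider the members of $\mathcal L$ that are disjoint from $X$. The maximal ones are pairwise disjoint. So the $y$-values of all of them sum to at most $\pi(U\setminus X)$, and (b) follows.

  For (c), start with the tree of $F$ that spans the cluster. While there is a dead set $D$ with $s,t\notin D$ that is left by exactly one edge of the current tree, delete the vertices of $D$. Let $Z$ be the remaining tree. By laminarity, the deleted vertices form a disjoint union of dead sets. As the cluster is dead too,
  \begin{equation}\label{eq:prize}
    \pi(Z)\ge\sum_{S\text{ meets }Z}y_S\,.
  \end{equation}
  Let $d(S)$ be the number of edges of $Z$ that leave $S$, plus $1$ if $s\in S$, plus $1$ if $t\in S$. Then $\ell(Z)+y(s)+y(t)=\sum_Sy_S\,d(S)$.

  Fix a moment of the growth process, and suppose that $j$ components meet $Z$. Each meets $Z$ in a subtree, so contracting them turns $Z$ into a tree with $j$ vertices. Their $d$-values therefore sum to $2(j-1)+2=2j$. Each inactive one has $d$-value at least $2$. This is clear for $j=1$, and for $j\ge2$ it follows from the deletion rule. Hence the $d$-values of the active ones sum to at most twice their number. Integrating over time gives $\sum_Sy_S\,d(S)\le2\sum_{S\text{ meets }Z}y_S$. Now (c) follows from~\eqref{eq:prize}.
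\end{proof}

We call $\bar\ell\coloneqq\ell-p\ge0$ the \emph{reduced length}. The second subroutine is the standard scheme for restricted shortest paths~\cite{Hassin}.

\begin{lemma}\label{lem:path}
  Let $B>0$, and suppose that $G[U]$ has a $0$--$v$ path of weight at most $B$. In time polynomial in the input size and $1/\eta$ one can find a $0$--$v$ path $Q$ in $G[U]$ such that $w(Q)\le(1+\eta)B$, and $\bar\ell(Q)\le\bar\ell(P)$ for all $0$--$v$ paths $P$ in $G[U]$ with $w(P)\le B$.
\end{lemma}

\begin{proof}
  Round all weights down to multiples of $\eta B/n$. By dynamic programming, find a path of least reduced length among those of rounded weight at most $B$. It has at most $n$ edges, so its true weight is at most $B+\eta B$.
\end{proof}

The third subroutine turns a short tree of large gain, anywhere in $U$, into a paying $k$-tree.

\begin{lemma}\label{lem:trim}
  Given a tree $Z$ in $G[U]$ with $\ell(Z)\le2\pi(Z)$ and $\nu(Z)>\gamma$, one can compute a paying $k$-tree in polynomial time.
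\end{lemma}

\begin{proof}
  Call a tree $Y$ \emph{dense} if $\nu(Y)\ge\frac\mu2|Y|$. The tree $Z$ is dense, because $2\nu(Z)\ge\ell(Z)-2w(Z)\ge\mu|Z|$. We first show that a dense tree $Y$ with $h\ge1$ edges has a dense proper subtree $Y'$ with
  \begin{equation}\label{eq:halve}
    \nu(Y')\ge\tfrac\mu4\,h\,.
  \end{equation}
  Let $u$ be a centroid of $Y$, so every component of $Y-u$ has at most $(h+1)/2$ vertices.

  Suppose that one component has exactly $(h+1)/2$ vertices. Deleting the edge that joins it to $u$ leaves two trees with $(h-1)/2$ edges each. Their gains sum to at least $\nu(Y)$. The better one satisfies~\eqref{eq:halve} and is therefore dense.

  Otherwise, call a component together with its edge to $u$ a \emph{branch}, where the vertex $u$ is not counted as part of it. Every branch has at most $h/2$ edges, and
  \[
    0\le\nu(Y)-\tfrac\mu2h=\pi_u+\sum_{\text{branches }A}\big(\nu(A)-\tfrac\mu2|A|\big)\,.
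  \]
  Remove the branch with the smallest term. The rest is dense, since either that term is negative or all terms are non-negative. It has at least $h/2$ edges, so~\eqref{eq:halve} holds.

  Repeating this step gives dense trees $Z=Y_0\supset Y_1\supset\cdots$, the last of which is a single vertex $z\in U$. Take $P_z$ from~\eqref{eq:near}, and let $i$ be the first index with $|Y_i|\le k-|P_z|$. If $i=0$, then $\nu(Y_i)>\gamma\ge w(P_z)$. If $i\ge1$, then by~\eqref{eq:halve} and~\eqref{eq:near},
  \[
    \nu(Y_i)\ge\tfrac\mu4|Y_{i-1}|\ge\tfrac\mu4(k+1-|P_z|)\ge w(P_z)\,.
  \]
  In both cases $\nu(Y_i)>0$. The graph $P_z\cup Y_i$ is connected, contains $0$ and has at most $k$ edges. Its prize is at least $\pi(Y_i)\ge w(Y_i)+w(P_z)$. So any spanning tree of it is a paying $k$-tree.
\end{proof}

It remains to describe how clusters are chained along a $0$--$v$ path $Q$ in $G[U]$. Let $s_1\coloneqq0$. Given $s_j$, let $t_j$ be the last vertex of $Q$ in the cluster of $s_j$. If $t_j=v$, stop and let $q\coloneqq j$. Otherwise let $s_{j+1}$ be the successor of $t_j$ on $Q$, and let $e_j\coloneqq\{t_j,s_{j+1}\}$. The clusters of $s_1,\dots,s_q$ are distinct. So with $Z_j\coloneqq Z(s_j,t_j)$, each of the graphs
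\begin{equation}\label{eq:chain}
  T_i\coloneqq Z_1\cup\{e_1\}\cup Z_2\cup\dots\cup\{e_{i-1}\}\cup Z_i\qquad(i=1,\dots,q)
\end{equation}
is a tree containing $0$. We also let $Z_0\coloneqq Z(v,v)$. Algorithm~\ref{alg} puts these pieces together.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwIn{Graph $G$, weights $w$, size bound $k$, prizes $\pi\ge0$, accuracy $\eta$.}
  \KwOut{A paying $k$-tree, or ``none''.}
  \caption{Approximate separation for problem~\eqref{eq:nonneg} in MST games}
  \label{alg}
  \lIf{some path of weight $0$ with at most $k$ edges joins $0$ to an agent of positive prize}{\Return it}\label{line:zero}
  \For{$B=1,(1+\eta),(1+\eta)^2,\dots$ with $B\le(1+\eta)\,w(E)$}{
    Let $\gamma\coloneqq2(1+\eta)B$ and compute the rates~\eqref{eq:rate}.\;
    \For{every agent $v$ with $0<r(v)<\infty$}{
      Define $\mu$, $U$ and $\ell$ by~\eqref{eq:setup}.\;
      \If{$G[U]$ has a $0$--$v$ path of weight at most $B$}{
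        Compute the clusters by Lemma~\ref{lem:moats} and the path $Q$ by Lemma~\ref{lem:path}.\;
        Compute $Z_0,\dots,Z_q$ and the trees $T_1,\dots,T_q$ of~\eqref{eq:chain}.\;
        \lIf{$\nu(Z_j)>\gamma$ for some $j$}{\Return the tree that Lemma~\ref{lem:trim} yields for $Z_j$}
        \lIf{some $T_i$ is a paying $k$-tree}{\Return $T_i$}
      }
    }
  }
  \Return ``none''\;
\end{algorithm}

\begin{lemma}\label{lem:separation}
  Algorithm~\ref{alg} runs in time polynomial in the input size and $1/\eta$, and every tree that it returns is a paying $k$-tree. If some $k$-tree $T^\star$ has $\pi(T^\star)>\alpha\,w(T^\star)$, then it returns a tree.
\end{lemma}

\begin{proof}
  The first sentence follows from Lemmas~\ref{lem:moats}--\ref{lem:trim}. Suppose that $T^\star$ exists but the algorithm returns ``none''. Let $C\coloneqq w(T^\star)$. Some agent of $T^\star$ has positive prize. As the first test of the algorithm failed, every path from $0$ to this agent with at most $k$ edges has positive weight. In particular, $C\ge1$.

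  Consider an iteration with $C\le B\le(1+\eta)C$. Since $\gamma\ge C$, all vertices of $T^\star$ have finite rate, and the agent just mentioned has positive rate. Let $v$ be a vertex of $T^\star$ of largest rate. Then $T^\star$ lies in $G[U]$, and its $0$--$v$ path $P^\star$ has weight at most $B$. So the algorithm computes $Q$, the trees $Z_j$ and the trees $T_i$ for this pair $(B,v)$. By the choice of $\alpha$,
  \begin{equation}\label{eq:delta}
    \Delta\coloneqq2\pi(T^\star)-8C>6(1+\eta)^2C\ge3\gamma\,.
  \end{equation}
  No tree was returned, so $\nu(Z_j)\le\gamma$ for $j=0,\dots,q$. For $j=0$, Lemma~\ref{lem:moats}(c) gives $2y(v)\le2\pi(Z_0)-\ell(Z_0)\le2\nu(Z_0)$, and hence
  \begin{equation}\label{eq:yv}
    y(v)\le\gamma\,.
  \end{equation}

  First, we bound the reduced length of $Q$. Let $W$ be a $0$--$v$ walk that uses the edges of $P^\star$ once and all other edges of $T^\star$ twice. By~\eqref{eq:far},
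  \[
    \ell(W)=2\ell(T^\star)-\ell(P^\star)\le8C+2\mu k-\mu k=8C+\mu k\,.
  \]
  If $S\in\mathcal L$ meets $T^\star$, then $W$ enters $S$ unless $0\in S$, and leaves $S$ unless $v\in S$. With Lemma~\ref{lem:moats}(b) this gives $p(W)+y(0)+y(v)\ge2\pi(T^\star)$. Therefore
  \begin{equation}\label{eq:reduced}
    \bar\ell(Q)\le\bar\ell(P^\star)\le\ell(W)-p(W)\le\mu k-\Delta+y(0)+y(v)\,.
  \end{equation}

  Second, we bound the length of $T_i$. The ends of $e_j$ lie in different clusters, so $\ell(e_j)=\bar\ell(e_j)+y(t_j)+y(s_{j+1})$. Add these equations for $j<i$ to the inequalities of Lemma~\ref{lem:moats}(c) for $Z_1,\dots,Z_i$. The $e_j$ are distinct edges of $Q$, so we obtain $\ell(T_i)\le2\pi(T_i)-y(0)-y(t_i)+\bar\ell(Q)$. By~\eqref{eq:reduced},
  \begin{equation}\label{eq:key}
    \ell(T_i)\le\mu k+2\pi(T_i)+y(v)-y(t_i)-\Delta\qquad(i=1,\dots,q)\,.
  \end{equation}

  Third, we show that $\nu(T_q)>0$. Assume that $\pi(T_q)\le w(T_q)$. As $4w(Z_j)\le\ell(Z_j)\le2\pi(Z_j)$ for all $j$,
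  \[
    w(T_q)\le w(Q)+\tfrac12\pi(T_q)\le w(Q)+\tfrac12w(T_q)\,.
  \]
  Hence $\pi(T_q)\le w(T_q)\le2w(Q)\le\gamma$. So~\eqref{eq:far} applies to the $0$--$v$ path in $T_q$ and gives $\ell(T_q)\ge\mu k$. Since $t_q=v$, inequality~\eqref{eq:key} now yields $\Delta\le2\pi(T_q)\le2\gamma$. This contradicts~\eqref{eq:delta}.

  Finally, let $i$ be the first index with $\nu(T_i)>0$. Then $\nu(T_i)\le\nu(Z_i)\le\gamma$. By \eqref{eq:key}, \eqref{eq:yv} and~\eqref{eq:delta},
  \[
    \mu|T_i|=\ell(T_i)-4w(T_i)\le\mu k+2\nu(T_i)+y(v)-\Delta\le\mu k+3\gamma-\Delta<\mu k\,.
  \]
  Thus $T_i$ is a paying $k$-tree, and the algorithm would have returned a tree.
\end{proof}

The passage from approximate separation to approximate optimization is standard; see, e.g.,~\cite{CV}.

\begin{theorem}\label{thm:main}
  For every $\varepsilon>0$ there is a $(7+\varepsilon)$-approximation algorithm for problem~\eqref{eq:nonneg} in MST games, where $k$ is part of the input. Its running time is polynomial in the input size and $1/\varepsilon$.
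\end{theorem}

\begin{proof}
  Let $A$ be the feasible region of~\eqref{eq:nonneg} and $\OPT$ its optimum. Let $d_i$ be the least weight of a $0$--$i$ path with at most $k$ edges, and let $L\coloneqq\max_id_i$. Every $x\in A$ has $x_i\le d_i$, and charging $d_i$ to agent $i$ alone is feasible. So $L\le\OPT\le nL$, and we may assume $L>0$.

  Given $x\ge0$, run Algorithm~\ref{alg} with $\pi\coloneqq x/(1+\eta)$. If it returns a tree $T$ with agent set $S$, then $|S|\le k$ and $x(S)>\pi(T)\ge w(T)\ge c(S)$. So we have found a violated constraint. Otherwise, Lemma~\ref{lem:separation} shows that $x/((1+\eta)\alpha)\in A$.

  For each $t=L(1+\eta)^j\le nL$, $j=0,1,\dots$, consider the polytope $A_t\coloneqq\{x\in A:x(N)\ge t\}$. Given a separation oracle, the ellipsoid method finds a point of $A_t$ or proves $A_t$ empty in polynomial time~\cite[Chapter~6]{GLS}. We answer its queries by checking $x\ge0$ and $x(N)\ge t$, and then running the test above. If no violated constraint is found, we abort and record $x/((1+\eta)\alpha)$. If we never abort, all answers were correct, and we record the point of $A_t$ that the method finds, if any.

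  All recorded points lie in $A$. For every $t\le\OPT$ we record one of value at least $t/((1+\eta)\alpha)$. The largest such $t$ is at least $\OPT/(1+\eta)$. So the best recorded point is within a factor $(1+\eta)^2\alpha=7+O(\eta)$ of the optimum. Choosing $\eta$ proportional to $\varepsilon$ completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Without subsidies, the maximal shareable costs of an MST game can be approximated within a constant factor for every bound on the size of deviating coalitions. The best constant is not determined here. The lower bound of Theorem~\ref{thm:apx} is close to $1$, and we do not know whether the analysis of Algorithm~\ref{alg} is tight. It would also be desirable to compute the cost shares directly, without the ellipsoid method.

Theorems~\ref{thm:subsidy} and~\ref{thm:apx} need both $k$ and $n-k$ to grow polynomially. For constant $k$ both linear programs have polynomial size. We make no hardness claim when $n-k$ grows slowly, and it would be interesting to know how large $n-k$ must be before subsidies rule out every approximation.

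Finally, agents may have different sizes, such as market shares, with a cap on the total size of a deviating coalition. The length $\ell$ then acquires vertex weights, and Lemma~\ref{lem:moats} no longer applies. We leave the approximability of this variant open.

\end{document}
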